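# How Many Extra Edges? Tight Bounds for Gaussian Models on Augmented Trees

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adding a few edges to a tree-structured Gaussian model can improve its accuracy while keeping exact inference tractable. We determine how many edges are needed as the process grows, for the two kinds of process used to illustrate the embedded trees algorithm. The first consists of $N$ samples of the hole-effect covariance $\sin(\omega\tau)/(\omega\tau)$ in white noise. We show that the least node dimension achieving Kullback–Leibler divergence $\varepsilon N$ with $E$ extra edges is $\Theta(\log(1/\varepsilon)\log\min\{1/\varepsilon,N/(E+1)\})$. This holds for fixed $\omega\in(0,\pi)$ and noise level, when $\varepsilon$ is small and $N/(E+1)$ exceeds a fixed power of $\log(1/\varepsilon)$. The second is a well-conditioned nearest-neighbor field on a square grid, with couplings bounded away from zero. For node dimension $d$ up to a small multiple of $\sqrt N$, the best divergence remains $\Theta(N/d)$ until order $N/d^2$ edges are added, and that order suffices for an exact model. Both lower bounds allow any graph, any number of hidden nodes, and any placement of the samples. They remain valid when key nodes are counted in place of edges.**

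***Index Terms*—Embedded trees, Gaussian processes, graphical models, lower bounds, multiscale models, prolate matrix, stochastic realization.**

## I. Introduction

Large Gaussian estimation problems are often made tractable by replacing the true covariance with that of a graphical model containing hidden variables. When the graph is a tree, means and error variances can be found at a cost that is linear in the number of nodes and cubic in their dimension [2]. The weakness of a tree is that all dependence between two branches must pass through one node. If the node dimension is too small, correlations are lost along the boundaries between branches.

One remedy is to enlarge the nodes. Another is to add edges, which creates cycles. Sudderth, Wainwright, and Willsky [1] showed that exact inference remains efficient if few edges are added, or more generally if a small set of *key nodes* meets all of them. Feedback message passing [3] depends on the same parameter. The reach of these algorithms is therefore set by a modeling question: what can a graph with few key nodes represent?

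In this paper, we answer that question, up to constant factors, for two standard families of processes.

### A. The Edge Allocation Problem

The motivating example in [1] is the hole-effect covariance

$$C(t,s)=\frac{\sin\omega(t-s)}{\omega(t-s)},\qquad C(t,t)=1. \tag{1}$$

For 128 samples and nodes of dimension two, three extra edges remove the worst artifacts of a multiscale tree model. That paper closes by asking how fast the number of extra edges has to grow with the size of the process.

We fix $\omega\in(0,\pi)$ and add white noise of variance $r>0$, which keeps the covariance well conditioned as $N$ grows. Suppose that a divergence of $\varepsilon$ per sample is allowed, and put $L=\ln(1/\varepsilon)$. For small $\varepsilon$ and $E+1\le N/L^{300}$, we show that the node dimension required with $E$ extra edges is

$$d=\Theta\!\left(L\cdot\min\left\{L,\ \ln\frac{N}{E+1}\right\}\right). \tag{2}$$

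For example, a bounded total divergence requires dimension $\Theta(\ln^2N)$ on the best tree, and a Markov chain attains this order. Adding $N^{0.99}$ edges saves at most a constant factor. With $N/\ln^{300}N$ edges, the dimension falls to $\Theta(\ln N\ln\ln N)$.

The main difficulty is that a branch of the tree need not correspond to an interval of time. It may hold any set of samples, and the key nodes may be adjacent to every other node.

### B. Outline of Contributions

Section II defines the models and reviews earlier work. Section III derives constraints that hold for every model with few key nodes. Section IV proves (2). Its main step is a lower bound on the dependence that (1) creates between an arbitrary set of samples and its complement. Section V treats nearest-neighbor grids, where extra edges have a threshold effect. A determinant estimate is deferred to the Appendix.

## II. Hidden Gaussian Graphical Models

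All distributions have zero mean. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\sigma_k$ is the $k$th largest singular value.

*Definition 1:* A *model of dimension $d$* consists of a finite graph and a jointly Gaussian family of vectors $x_s$, one per node, each of dimension at most $d$. The inverse covariance $J$ is positive definite, and $J_{s,t}=0$ for distinct nonadjacent nodes. A list $y=(y_1,\dots,y_N)$ of distinct scalar coordinates of $x$ is designated as observed. Its covariance is denoted by $Q$.

The number of nodes and their degrees are unrestricted. A model has $E$ *extra edges* if deleting some $E$ edges leaves a forest. A set of *key nodes* contains an endpoint of every deleted edge. A model with $E$ extra edges therefore has a key node set of size $W\le E$.

Given $W$ key nodes, set to zero all off-diagonal blocks of $J$ in their rows and columns. The result is a direct sum of principal submatrices of $J$, so it defines a cycle-free model. The change has rank at most $2Wd$, as in [1, Prop. 3], and so does the change in $J^{-1}$. Hence the observed covariance $Q_0$ of the cycle-free model satisfies

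$$\operatorname{rank}(Q-Q_0)\le 2Wd. \tag{3}$$

Our two main lower bounds use the extra edges only through (3).

As in [1], accuracy for a target covariance $P$ is measured by the Kullback–Leibler divergence

$$D(P\|Q)=\frac12\sum_i(\mu_i-1-\ln\mu_i), \tag{4}$$

where the $\mu_i$ are the eigenvalues of $Q^{-1}P$. Note that $D(P\|Q)=D(Q^{-1}\|P^{-1})$.

### A. Graph-Based Realization Methods

Multiscale realization theory selects the states of a prescribed tree by canonical correlations or predictive efficiency [4], [5]. It rests on the fact that a separating node bounds the rank of a cross-covariance, which we also use. Overlapping trees [6] and models with structure within each scale [7] are other responses to boundary artifacts. These works construct good models, but they do not give lower bounds over all hidden graphs.

For time-invariant chains, root-exponential error rates go back to the rational approximation theory of Zolotarev and Newman [8]. The closest lower bound known to us is due to Franco-Rubio and Cirac [9]. They use this theory to limit Gaussian matrix product approximations of a critical fermion chain, whose correlations also have a sine kernel. Song [10] studies the state complexity of sequence models with long memory. These results concern models arranged along the time axis.

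Comparing cuts in a network with correlations across boundaries is also the basis of area-law arguments for tensor networks [11]. Section V is an argument of that type.

### B. Linear Algebraic Methods

Up to scale, finite sections of (1) are prolate matrices [12]. For an *interval* $S$ of length $\ell$, the block of $C$ between $S$ and its complement has $\mathcal O(\log\ell\,\log(1/\delta))$ singular values above $\delta$ [13]. Related upper bounds hold for Cauchy matrices [14]. We need a bound in the opposite direction that holds for every set $S$.

Our construction adapts the fast multipole method [15], [16]. The expansions are standard. What we add is a way to realize them as a Gaussian model with a prescribed number of cycles.

## III. Constraints Imposed by an Embedded Tree

In this section, we collect three facts that do not depend on the particular target process. The first is a standard tree partitioning argument. It shows that a cycle-free model has many groups of samples with low-rank interfaces.

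*Lemma 1:* Let $Q_0$ be the observed covariance of a cycle-free model of dimension $d$, and let $2\le\ell\le N/2$ be an integer. There are at least $N/(8\ell)$ disjoint sets $S\subset\{1,\dots,N\}$ such that $\ell\le|S|<2\ell$ and

$$\operatorname{rank}\,(Q_0)_{S^c,S}\le3d,\qquad \operatorname{rank}\,(Q_0^{-1})_{S^c,S}\le3d.$$

*Proof:* Root each component and join the roots to a dummy root. Attach a leaf labeled $t$ to the node containing $y_t$. Replace each vertex with more than two children by a binary tree of copies of that vertex.

Any edge of the resulting tree splits the labels into two sets. The corresponding samples are either independent or conditionally independent given a single $x_s$. Their cross-covariance thus has rank at most $d$.

Repeatedly choose a lowest vertex with at least $\ell$ remaining labels below it, and detach its remaining subtree. Each piece has fewer than $2\ell$ labels, and fewer than $\ell$ labels are left at the end. The number of pieces is therefore at least $(N-\ell)/(2\ell)\ge N/(4\ell)$.

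There are no more cut edges than pieces, and each cut edge borders at most two pieces. So at least half of the pieces border at most three cut edges. If $S$ is the label set of such a piece, then $S^c$ is the union of the far sides of those edges. This gives the first rank bound. The second follows from

$$(Q_0^{-1})_{S^c,S}=-(Q_0^{-1})_{S^c,S^c}\,(Q_0)_{S^c,S}\,\big((Q_0)_{S,S}\big)^{-1}.\qquad\square$$

The second fact converts singular values into divergence.

*Lemma 2:* Let $X,Y$ be positive definite and $0<\gamma\le1$. If $\sigma_k(X-Y)\ge\gamma\|X\|$, then both $D(X\|Y)$ and $D(Y\|X)$ are at least $k\gamma^2/16$.

*Proof:* At least $k$ eigenvalues $\nu$ of $X^{-1/2}YX^{-1/2}$ satisfy $|\nu-1|\ge\gamma$. The two divergences are half the sums of $\nu^{-1}-1+\ln\nu$ and of $\nu-1-\ln\nu$, respectively. Both functions vanish at $1$ and increase away from it. On $(0,2]$, their derivatives have magnitude at least $|\nu-1|/4$. Each is therefore at least $\gamma^2/8$ when $|\nu-1|\ge\gamma$. □

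The third fact bounds the total benefit of a set of key nodes.

*Proposition 1:* Let $P$ have condition number $\kappa$. If a model of dimension $d$ with $W$ key nodes has divergence $D=D(P\|Q)$, then some cycle-free model of dimension $d$ has divergence at most

$$D+\sqrt{2\kappa Wd\,(N+2D)}.$$

*Proof:* Assume $W\ge1$. Let $Q_1$ be the covariance of $y$ conditioned on the key nodes. Then $Q-Q_1$ is positive semidefinite with rank at most $Wd$. For $\delta>0$, the matrix $Q_1+\delta I$ is the observed covariance of a cycle-free model, obtained by placing a noisy copy of each sample in a new scalar node.

Since $\ln\mu\le\mu/2$, (4) gives $\operatorname{tr}(Q^{-1}P)\le2N+4D$. Replacing $Q$ by $Q+\delta I$ lowers the trace term of the divergence and raises $\ln\det Q$ by at most $\delta\operatorname{tr}Q^{-1}$. The divergence thus rises by at most $\delta(N+2D)/\lambda_{\min}(P)$.

Passing next to $Q_1+\delta I$ does not raise the determinant. It adds to the inverse a positive semidefinite matrix of rank at most $Wd$ and norm at most $1/\delta$. This costs at most $Wd\,\lambda_{\max}(P)/(2\delta)$. Minimizing the sum over $\delta$ gives the result. □

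For fixed $d$ and $\kappa$, therefore, $o(N)$ extra edges cannot improve on the limiting divergence per sample of the best tree. Proposition 1 does not say how accurate that tree is, or what density of edges a given accuracy requires. The next two sections answer these questions.

## IV. The Hole-Effect Process

Fix $\omega\in(0,\pi)$ and $r>0$. Regard (1) as an operator $C$ on $\ell^2(\mathbb Z)$. Its symbol is $\pi/\omega$ on $[-\omega,\omega]$ and zero elsewhere, so $C^2=(\pi/\omega)C$. The target covariance is

$$P=\big(C(t,s)\big)_{t,s=1}^N+rI,\qquad 1\le\|P\|\le\pi/\omega+r .$$

*Theorem 1:* There are absolute constants $c_1,c_2>0$, and a constant $\varepsilon_0>0$ depending on $\omega$ and $r$, with the following property. Let $0<\varepsilon\le\varepsilon_0$, let $E\ge0$ be an integer, and put

$$L=\ln(1/\varepsilon),\qquad M=N/(E+1).$$

Assume that $M\ge L^{300}$.

a) Every model with at most $E$ key nodes and $D(P\|Q)\le\varepsilon N$ has dimension at least $c_1L\min\{L,\ln M\}$.

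b) Some model with at most $E$ extra edges and $D(P\|Q)\le\varepsilon N$ has dimension at most $c_2L\min\{L,\ln M\}$. When $E=0$, its graph is a chain.

We prove a) in Sections IV-A and IV-B, and b) in Section IV-C.

### A. Dependence Across the Boundary of an Arbitrary Set

For a finite set $S\subset\mathbb Z$ and a given integer $\ell$, define

$$\mathrm{near}(S)=\{t\notin S:\operatorname{dist}(t,S)\le\ell\},\qquad \mathrm{far}(S)=\{t:\operatorname{dist}(t,S)>\ell^2\}.$$

Vectors in $\mathbb C^S$ are extended by zero. The next lemma says that $j$ linear constraints cannot suppress the correlation between $S$ and its complement. It also localizes the surviving correlation, which will prevent a few key nodes from repairing many sets at once.

*Lemma 3:* Let $\ell$ be sufficiently large in terms of $\omega$. Let $j$ be an integer with $\ln^2\ell\le j\le\ell^{1/20}$, and let $\ell\le|S|<2\ell$. Every subspace of $\mathbb C^S$ of codimension at most $j$ contains a unit vector $u$ such that

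$$\|(Cu)_{\mathrm{near}(S)}\|\ge\sigma\triangleq e^{-3000j/\ln\ell},\qquad \|(Cu)_{\mathrm{far}(S)}\|\le\tfrac14\|(Cu)_{\mathrm{near}(S)}\|. \tag{5}$$

*Proof:* Since $|C(t,s)|\le1/(\omega|t-s|)$,

$$\|C_{\mathrm{far}(S),S}\|_F\le\frac{2}{\omega\sqrt\ell}. \tag{6}$$

A *run* is a maximal interval of integers contained in $S$. We distinguish two cases.

*Case 1: $S$ has at least $j^4$ runs.* Take the right endpoint of every $j^2$th run to obtain points $s_0,\dots,s_j$ with mutual distances at least $2j^2$. Each $s_a+1$ lies in $\mathrm{near}(S)$.

The matrix $(C(s_a+1,s_b))_{a,b}$ has diagonal entries $\gamma=(\sin\omega)/\omega>0$. Its other entries have magnitude at most $1/(\omega j^2)$. Its least singular value is therefore at least $\gamma-1/(\omega j)\ge\gamma/2$. The given subspace contains a unit vector supported on these $j+1$ points. By (6), that vector satisfies (5) for large $\ell$.

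*Case 2: $S$ has fewer than $j^4$ runs.* We proceed in four steps.

*Step 1: A point that acts as a boundary at every scale.* Some run has length $R\ge\ell^{4/5}$. Starting at its left end, form the partial sums of the sequence equal to $+1$ on $S$ and $-1$ elsewhere. These sums attain their maximum at or beyond the end of the run. Translate so that a maximizer is $0$. For every integer $1\le x\le R$, maximality gives

$$|(-x,0]\cap S|\ge x/2,\qquad |(0,x]\setminus S|\ge x/2. \tag{7}$$

In particular, $0\in S$.

Put $w=j^2$. Call an integer $x\ge0$ *left-good* if $[-x-w,-x]\subset S$. Call an integer $y\ge1$ *right-good* if $[y,y+w]$ is disjoint from $S$. Each run disqualifies at most $w$ of the points counted in each part of (7), so at most $j^6$ are lost on each side. Consequently, whenever $j^6\le\mu\le R/4$, the $\mu$th smallest good integer of either kind is at most $4\mu$.

*Step 2: An averaged Cauchy matrix.* Set

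$$k=6j,\qquad h=\frac{24j}{\ln\ell},\qquad g_a=\ell^{1/2}e^{a/h}\quad(1\le a\le k).$$

Then $\ell^{1/2}\le g_a\le\ell^{3/4}$, so Step 1 applies with $\mu=\lceil g_a\rceil$. Let $x_a$ and $y_a$ be the $\lceil g_a\rceil$th left-good and right-good integers.

Obtain $X_a$ and $Y_a$ by adding binomial$(w,1/2)$ variables to $x_a$ and $y_a$, with all $2k$ variables independent. We have $w\le\ell^{1/10}$, whereas $g_{a+1}-g_a\ge\ell^{1/2}/h\ge\ell^{2/5}$. For large $\ell$, every outcome therefore satisfies

$$X_a+Y_a\le9g_a,\qquad \min\{X_b-X_a,\ Y_b-Y_a\}\ge\tfrac12(g_b-g_a)\quad(a<b). \tag{8}$$

The Appendix shows that (8) implies

$$\det\left(\frac1{Y_a+X_b}\right)_{a,b}\ge\big(9g_ke^{18\pi h}\big)^{-k}\ge\big(\ell e^{18\pi h}\big)^{-k}. \tag{9}$$

Define $A_{ab}=\mathbb E[1/(Y_a+X_b)]$. Each term in the permutation expansion of the determinant in (9) is a product of independent factors. Hence $\det A$ is the expectation of that determinant and obeys the same lower bound.

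The entries of $A$ are at most $\ell^{-1/2}$, so $\|A\|\le1$. It follows that $\det A\le\sigma_{3j+1}(A)^{3j}$. Using $\ln\ell\le j/\ln\ell$, we obtain

$$\sigma_{3j+1}(A)\ge\ell^{-2}e^{-36\pi h}\ge e^{-2800j/\ln\ell}. \tag{10}$$

*Step 3: Extracting $A$ from $C$.* Let $\delta_t$ be the $t$th coordinate vector. Define matrices $U$ and $V$ by their columns

$$U_b=\mathbb E\big[e^{-\mathrm i\omega X_b}\delta_{-X_b}\big],\qquad V_a=\mathbb E\big[e^{\mathrm i\omega Y_a}\delta_{Y_a}\big].$$

The columns are nonzero, have norm at most one, and have disjoint supports by (8). Thus $U$ is injective and $\|U\|,\|V\|\le1$. The columns of $U$ are supported in $S\cap[-\ell,0]$, and those of $V$ in $\mathrm{near}(S)$. Writing $\tau=Y_a+X_b$, we have

$$2\mathrm i\omega\,(V^*CU)_{ab}=A_{ab}-\mathbb E\big[e^{-2\mathrm i\omega\tau}/\tau\big].$$

Insert $1/\tau=\int_0^1z^{\tau-1}dz$ and use the binomial generating function. This gives

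$$\left|\mathbb E\big[e^{-2\mathrm i\omega\tau}/\tau\big]\right|\le\max_{0\le z\le1}\left|\frac{1+ze^{-2\mathrm i\omega}}2\right|^{2w}=\rho^{2w},$$

where $\rho=\max\{1/2,|\cos\omega|\}<1$ by convexity in $z$. The error matrix has norm at most $6j\rho^{2j^2}$, which is less than half the right side of (10) for large $\ell$. Therefore $\sigma_{3j+1}(V^*CU)\ge\sigma$.

*Step 4: Localization.* Consider vectors $u=Uc$, with $c$ in the span of the first $3j+1$ right singular vectors of $V^*CU$. Require that $u$ lie in the given subspace and that

$$\sum_su_s\,s^\nu e^{\pm\mathrm i\omega s}=0,\qquad 0\le\nu<j. \tag{11}$$

These are at most $3j$ linear conditions, so there is a solution with $\|u\|=1$. Since $\|c\|\ge1$,

$$\|(Cu)_{\mathrm{near}(S)}\|\ge\|V^*CUc\|\ge\sigma.$$

Every $t\in\mathrm{far}(S)$ has $|t|>\ell^2$. Combining (11) with the identity

$$\frac1{t-s}=\sum_{\nu<j}\frac{s^\nu}{t^{\nu+1}}+\frac{(s/t)^j}{t-s}$$

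gives $(Cu)_t=\sum_sC(t,s)(s/t)^ju_s$. Here $|s/t|\le1/\ell$ on the support of $u$. By (6),

$$\|(Cu)_{\mathrm{far}(S)}\|\le\frac{2\ell^{-j}}{\omega\sqrt\ell}\le\frac\sigma4$$

for large $\ell$. □

### B. Lower Bound on the Node Dimension

We now apply Lemma 3 to many groups simultaneously.

*Proposition 2:* Let $\ell$ be sufficiently large in terms of $\omega$ and $r$, and let $j$ be as in Lemma 3. If a model has dimension $d\le j/3$ and $W$ key nodes, where $(2Wd+1)\ell^6\le N$, then

$$D(P\|Q)\ge Ne^{-7000j/\ln\ell}.$$

*Proof:* Take $Q_0$ as in (3) and apply Lemma 1. Discard the at most $2\ell$ sets that contain one of the first $\ell$ or last $\ell$ indices. Each remaining set is within distance $2\ell^2$ of at most $8\ell^3$ others. A greedy selection yields sets $S_1,\dots,S_G$ with mutual distances greater than $2\ell^2$, where

$$G\ge\frac{N/(8\ell)-2\ell}{8\ell^3+1}\ge\frac{4N}{\ell^6}\ge8Wd.$$

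The sets $\mathrm{near}(S_i)$ are disjoint subsets of $\{1,\dots,N\}$. Moreover, $\mathrm{near}(S_i)\subset\mathrm{far}(S_{i'})$ for $i\ne i'$.

Apply Lemma 3 to the null space of $(Q_0)_{S_i^c,S_i}$ to obtain a unit vector $u_i$. Write $(Cu_i)_{\mathrm{near}(S_i)}=\gamma_iv_i$, with $\|v_i\|=1$ and $\gamma_i\ge\sigma$. Let $U$ and $V$ now denote the matrices with orthonormal columns $u_i$ and $v_i$.

Every $v_i$ vanishes on all the selected sets. Hence $V^*Q_0U=0$ and $V^*U=0$, and so

$$V^*(P-Q_0)U=(I+Z)\operatorname{diag}(\gamma_1,\dots,\gamma_G),$$

where $Z_{ii}=0$ and $Z_{i'i}=v_{i'}^*Cu_i/\gamma_i$ otherwise. By (5), each column of $Z$ has norm at most $1/4$. Thus $\|Z\|_F^2\le G/16$, and at most $G/4$ singular values of $Z$ exceed $1/2$.

It follows that at least $3G/4$ singular values of $P-Q_0$ are at least $\sigma/2$. Since $\operatorname{rank}(Q-Q_0)\le G/4$, at least $G/2$ singular values of $P-Q$ are at least $\sigma/2$. Lemma 2 now gives

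$$D(P\|Q)\ge\frac{G\sigma^2}{128\|P\|^2}\ge\frac{N\sigma^2}{\ell^7}\ge Ne^{-7000j/\ln\ell}.\qquad\square$$

*Proof of Theorem 1a):* We may assume $d<L^2$, since otherwise the claim holds with any $c_1\le1$. Set

$$\ell=\left\lfloor\min\{e^{L/28000},M^{1/7}\}\right\rfloor,\qquad j=\left\lfloor\frac{L\ln\ell}{14000}\right\rfloor.$$

For small $\varepsilon_0$, the assumption $M\ge L^{300}$ gives $\ell\ge L^{40}$. Consequently $\ln^2\ell\le j\le L^2\le\ell^{1/20}$. Also,

$$(2Ed+1)\ell^6\le2L^2(E+1)M^{6/7}\le N.$$

If $d\le j/3$, Proposition 2 would give $D(P\|Q)\ge Ne^{-L/2}>\varepsilon N$. Hence $d>j/3$. The claim follows because $\ln\ell\ge\min\{L,\ln M\}/30000$. □

### C. A Matching Construction

We describe the model as a linear computation on a graph. Scalars are created in sequence, and each is stored at one node. A scalar may be a new independent Gaussian variable, a linear combination of earlier scalars at its node, or a copy of an earlier scalar at an adjacent node.

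Add independent noise of variance $\delta>0$ to every step. The joint density becomes a product of nondegenerate conditional densities, each involving one node or two adjacent nodes. It is therefore a model in the sense of Definition 1. As $\delta\to0$, its observed covariance tends to that of the original computation. It suffices to give a computation whose output has divergence strictly below $\varepsilon N$.

*Proof of Theorem 1b):* Let $H$ consist of rows $1,\dots,N$ of $\sqrt{\omega/\pi}\,C$. Its rows have unit norm, and $P=HH^T+rI$. Let $\xi$ be unit white noise on $\mathbb Z$. We will compute an approximation $\widetilde H\xi$ to $H\xi$ and add independent noise of variance $r$. Conditioning on $\xi$ and using the convexity of divergence gives

$$D(P\|Q)\le\frac{\|H-\widetilde H\|_F^2}{2r}. \tag{12}$$

*Step 1: Multipole expansions.* Put $p=\lceil L\rceil$ and $q=\lceil\log_2N\rceil$. For $0\le k\le q$, partition $\Omega=(-2^q,2^{q+1}]\cap\mathbb Z$ into consecutive *boxes* of length $2^k$. The samples lie in the middle one of the three boxes at level $q$.

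Consider a sample index $t$ and a source index $s$ with $|t-s|\ge2$. If $s\in\Omega$, there is a unique $k<q$ at which the boxes of $t$ and $s$ are neither equal nor adjacent, but their parents are equal or adjacent. Assign the pair to level $k$, and let $\Delta$ be the center of the box of $t$ minus the center of the box of $s$. Then $|\Delta|\in\{2\cdot2^k,3\cdot2^k\}$. If $s\notin\Omega$, assign the pair to level $q$, and let $\Delta$ be the center of the middle box minus $s$.

In both cases, $t-s=\Delta-z$ with $|z|\le|\Delta|/2$. Define $\widetilde H(t,s)$ by replacing the factor $1/(t-s)$ in $H(t,s)$ with $\sum_{\nu<p}z^\nu/\Delta^{\nu+1}$. The relative error is at most $2^{-p}$. Entries with $|t-s|\le1$ are left unchanged.

Let $\phi(t)\in\mathbb R^{2p}$ list the functions $t^\nu\cos\omega t$ and $t^\nu\sin\omega t$ for $\nu<p$. On each pair of boxes $B,B'$ used above,

$$\widetilde H(t,s)=\phi(t)^TT_{BB'}\phi(s)$$

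for a fixed matrix $T_{BB'}$. The sources outside $\Omega$ together contribute $\phi(t)^T\eta$. Here $\eta$ is a Gaussian vector of dimension $2p$, independent of the sources in $\Omega$. It is well defined because its coefficients are square summable in $s$.

*Step 2: Computation on a pyramid.* Create a node for every box, and join it to its children and to the adjacent boxes at its level. Compute

$$m_B=\sum_{s\in B}\phi(s)\xi_s$$

from fine to coarse by adding the vectors of the children. Starting with $f=\eta$ at the middle top box, compute

$$f_B=f_{\mathrm{parent}(B)}+\sum_{B'}T_{BB'}m_{B'}$$

from coarse to fine. Each required $m_{B'}$ is relayed over at most three edges. Finally,

$$(\widetilde H\xi)_t=\phi(t)^Tf_{\{t\}}+\sum_{|s-t|\le1}H(t,s)\xi_s.$$

Every node stores $\mathcal O(p)$ scalars, and $\mathcal O(p)$ scalars are copied across every edge.

*Step 3: Trading cycles for dimension.* Let $k_0$ be the least integer with $2^{k_0}>24M$. The level-zero boxes form a chain. Move each box below level $k_0$ to the chain node of its leftmost element, and relay the copies between such boxes along the chain. Each chain node lies on $\mathcal O(1)$ relay paths per level. The dimension is therefore $\mathcal O(pk_0)$.

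There are at most $12N/2^{k_0}$ boxes at levels $k_0$ and above. Add them to the chain by increasing level, and from left to right within a level. Each brings one node and at most three edges, and the graph stays connected. The number of extra edges is thus at most $24N/2^{k_0}<E+1$. If $E=0$, then $k_0>q$ and the graph is the chain itself.

If $k_0>2p$, we also discard all boxes and pairs at levels $2p$ and above. The graph is then a chain of dimension $\mathcal O(p^2)$. Every discarded pair has $|t-s|>4^p$, so the additional squared error in each row is at most $2\cdot4^{-p}/(\pi\omega)$.

In either case, the dimension is $\mathcal O(p\min\{p,k_0\})=\mathcal O(L\min\{L,\ln M\})$. By (12),

$$D(P\|Q)\le\frac N{2r}\left(1+\frac2{\pi\omega}\right)4^{-p}<\varepsilon N$$

when $\varepsilon_0$ is small. □

### D. Consequences

Solving (2) for $E$ answers the edge allocation question for this process.

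*Corollary 1:* There is an absolute constant $c_3$ with the following property. Let $\varepsilon\le\varepsilon_0$, $N\ge1/\varepsilon$, and $c_3L\ln L\le d<c_1L^2$. The least number $E^*$ of extra edges in a model of dimension $d$ with $D(P\|Q)\le\varepsilon N$ satisfies

$$E^*+1=N\exp\big(-\Theta(d/L)\big).$$

The same holds for the least number of key nodes.

*Proof:* For any such model, either $M<L^{300}$ or Theorem 1a) gives $\ln M\le d/(c_1L)$. In both cases $\ln M=\mathcal O(d/L)$.

Conversely, take $E+1=\lceil Ne^{-d/(c_2L)}\rceil$. Since $c_1\le c_2$ and $N\ge e^L$, this is at most $2Ne^{-d/(c_2L)}$. For large $c_3$, we obtain $L^{300}\le M\le e^{d/(c_2L)}$, and Theorem 1b) applies. □

*Corollary 2:* Let $N$ be sufficiently large and $E+1\le N/\ln^{300}N$. The least dimension achieving $D(P\|Q)\le1$ with at most $E$ extra edges, or at most $E$ key nodes, is $\Theta\big(\ln N\cdot\ln(N/(E+1))\big)$.

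*Proof:* Set $\varepsilon=1/N$ in Theorem 1. □

At this accuracy, the chain of Section IV-C permits exact inference in $\mathcal O(N\ln^6N)$ operations. Any model of dimension $o(\ln^2N)$ needs $N^{1-o(1)}$ key nodes. The cost bounds for exact error variances in [1] and [3] are then at least $N^{2-o(1)}$.

## V. Nearest-Neighbor Grids

In this section, the target is a scalar field on the $n\times n$ nearest-neighbor grid, with $N=n^2$. We assume that its inverse covariance $\Gamma=P^{-1}$ has the sparsity of the grid and satisfies

$$\alpha_1I\preceq\Gamma\preceq\alpha_2I,\qquad |\Gamma_{s,t}|\ge\beta\ \text{ on every edge}, \tag{13}$$

for positive constants $\alpha_1,\alpha_2,\beta$. The posterior of the homogeneous grid model in [1, Sec. VI-B] is an example.

*Theorem 2:* There are constants $c_4,c_5>0$, depending only on the constants in (13), such that the following hold for $1\le d\le n/800$.

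a) Every model of dimension $d$ with at most $c_4N/d^2$ key nodes has $D(P\|Q)\ge c_4N/d$.

b) Some cycle-free model of dimension $d$ has $D(P\|Q)\le c_5N/d$.

c) Some model of dimension $d$ with at most $64N/d^2$ extra edges has $Q=P$.

*Proof:* For a), take $Q_0$ as in (3). Then $Q^{-1}-Q_0^{-1}$ also has rank at most $2Wd$. Apply Lemma 1 with $\ell=(400d)^2\le N/4$, obtaining $G\ge N/(8\ell)$ sets.

At least $\sqrt\ell$ grid edges leave each such set $S$. Indeed, if $S$ contains no full row or column, every row and column it meets contains a leaving edge, and it meets at least $\sqrt\ell$ of them. If $S$ contains a full row, then $|S|\le N/2$ implies that at least $n/2\ge\sqrt\ell$ columns contain a leaving edge. A full column is handled symmetrically.

Select each set independently with probability $1/2$. An edge leaving a given set has probability at least $1/4$ of running from a selected set to a site outside all selected sets. Some selection therefore has at least $G\sqrt\ell/4$ such edges.

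Each grid edge meets, or is joined by an edge to, at most 24 others. We can thus extract an induced matching with at least $G\sqrt\ell/100=4Gd$ of these edges. Let $A$ be its endpoints in the selected sets, and let $B$ be the opposite endpoints.

With matched ordering, $\Gamma_{B,A}$ is diagonal, with entries of magnitude at least $\beta$. On the other hand, $(Q^{-1})_{B,A}$ has rank at most $3Gd+2Wd$. Hence at least $Gd-2Wd$ singular values of $\Gamma-Q^{-1}$ are at least $\beta$. For small $c_4$, this count is at least $Gd/2\ge N/(16\cdot400^2d)$. Lemma 2, with $X=\Gamma$ and $\gamma=\beta/\alpha_2$, proves a).

For c), put $b=\max\{1,\lfloor d/4\rfloor\}\ge d/8$. Tile the grid by $\lceil n/b\rceil^2$ rectangles with sides at most $b$. Divide each rectangle into concentric rings, and make each ring one node. Each node has dimension at most $d$. The rings of a rectangle form a chain, and different rectangles interact only through their outer rings. This represents $P$ exactly, with $(\lceil n/b\rceil-1)^2\le64N/d^2$ extra edges.

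For b), set all couplings between different rectangles to zero. The graph becomes a union of chains, and the spectrum of the inverse covariance remains in $[\alpha_1,\alpha_2]$. At most $2N/b$ scalar couplings were removed, so all but $4N/b$ eigenvalues in (4) equal one. The others lie in $[\alpha_1/\alpha_2,\alpha_2/\alpha_1]$, which gives b). □

## VI. Discussion

We have determined the tradeoff between node dimension and extra edges for two families of processes. For the noisy hole-effect process, each additional $\Theta(L)$ coordinates per node replace one level of a multiscale pyramid, and thereby halve the number of cycles. Within the range of Theorem 1, no hidden graph improves on this exchange by more than a constant factor in dimension. For grids satisfying (13), the boundary artifacts of a tree keep their order of magnitude until the edge budget is within a constant factor of one that gives an exact model.

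These conclusions are asymptotic. The constants in the lower bounds are large and have not been optimized. In particular, the results do not conflict with the gains reported in [1] for 128 samples and a prescribed tree.

Several cases remain open. Theorem 1 does not cover noiseless samples or edge budgets above $N/L^{300}$, and we have not found its leading constant. Lemma 3 also uses the exact Cauchy structure of (1). An analogue for general power-law covariances would be the main step toward extending the tradeoff to fractional noise.

## Appendix

We prove (9). Let $g_a=\ell^{1/2}e^{a/h}$, and let the positive numbers $X_a,Y_a$ satisfy (8). Cauchy's determinant formula states that

$$\det\left(\frac1{Y_a+X_b}\right)=\frac{\prod_{a<b}(X_b-X_a)(Y_b-Y_a)}{\prod_{a,b}(Y_a+X_b)}.$$

This quantity is positive. By the identity

$$(X_a+Y_b)(X_b+Y_a)=(X_b-X_a)(Y_b-Y_a)+(X_a+Y_a)(X_b+Y_b),$$

its reciprocal equals

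$$\prod_a(X_a+Y_a)\ \prod_{a<b}\left(1+\frac{(X_a+Y_a)(X_b+Y_b)}{(X_b-X_a)(Y_b-Y_a)}\right).$$

The first product is at most $(9g_k)^k$. By (8), the fraction in the second product is at most

$$\frac{324\,g_ag_b}{(g_b-g_a)^2}=\frac{324}{4\sinh^2\big((b-a)/(2h)\big)}\le\frac{(18h)^2}{(b-a)^2}.$$

Euler's product formula gives

$$\prod_{\nu\ge1}\left(1+\frac{z^2}{\nu^2}\right)=\frac{\sinh\pi z}{\pi z}\le e^{\pi z}\qquad(z>0).$$

Applying it with $z=18h$ for each $a$ bounds the second product by $e^{18\pi hk}$. This proves the first inequality in (9). The second holds because $9g_k=9\ell^{3/4}\le\ell$ for large $\ell$.
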